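\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{prop}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{\LARGE A Graph-Theoretic Dimension Formula for Stealthy Attacks on DC State Estimation over All Positive Line Susceptances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Topological criteria for stealthy data injection attacks (SDIAs) can fail at special values of the line parameters. In this paper, the graph-theoretic characterization of SDIAs is extended from generic to all positive susceptances, for the DC model with an arbitrary placement of flow and injection meters. For every set of meters, the exact dimension is found of the set of susceptance vectors at which those meters are the support of an SDIA. Its codimension equals the smallest matching defect of an admissible ordered partition of the buses. Three consequences follow: 1) each additional unit of codimension lowers the security index of a meter by at most one, and every trade-off obeying this rule occurs; 2) attack supports are independent of the susceptances for every meter placement if and only if the network is a cactus; and 3) on networks of bounded treewidth, the codimension and the worst-case security index are computable in linear time. The formula is illustrated on the IEEE 14-bus network.
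\end{abstract}

\section{Introduction}
A grid operator sees the power system through its state estimator, which is fed by remote meters. An adversary who corrupts several readings consistently with the power flow equations can shift the estimate and leave the residuals unchanged~\cite{Liu}. Planning a defense against these \emph{stealthy data injection attacks} (SDIAs) starts with knowing which sets of meters can carry one.

Sanjab, Saad, and Ba\c{s}ar~\cite[Theorem 4]{SSB} describe these sets as unions of observability sets, which are defined through bipartite matchings and use no line parameters. However, the answer can depend on those parameters. In Section~\ref{sec:example}, we give positive susceptances for the test network of~\cite{SSB} at which four meters carry an SDIA, although the other thirteen can be assigned to a spanning tree. Their description must therefore be read as a statement about generic susceptances.

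This paper removes that restriction. We show that the network diagram determines exactly how many independent relations the susceptances must satisfy for a given set of meters to carry an SDIA. The generic theory asks only whether this number is zero.

\subsection{Related Works}
One group of results allows any meter placement but needs generic parameters. It includes the spanning tree test for observability~\cite{KCD} and the analyses of attacks built on it in~\cite{Kosut,SSB}. It is well known that special parameter values can defeat this test~\cite{KCD,Abur}. For physical injection attacks monitored by phasor units, the work in~\cite{Zhao} gives a connectivity formula that holds with probability one.

A second group allows all positive parameters but restricts the placement. The security index of a meter, introduced in~\cite{Sandberg}, is the size of the sparsest SDIA containing it. It can be computed efficiently when no injection is metered~\cite{Sou} and when all lines and buses are metered~\cite{Hendrickx}. In general it is NP-hard, even for unit susceptances~\cite{Hendrickx}. To our knowledge, no earlier work determines the dimension of the exceptional parameter sets for general placements.

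We use two ideas from other fields. From Abrams and Kenyon~\cite{AK} we take the parametrization of conductances by a potential and a compatible flow, the construction of that flow from paths, and the device of perturbing flow and potential separately. The count in Definition~\ref{def:defect} comes from Whiteley's theory of scene analysis~\cite{Whiteley}, and Lemma~\ref{lem:affine} is a form of his theorem for pictures on a line. We also note that the obstruction in Theorem~\ref{thm:cactus} is the Wheatstone bridge, which plays a similar role for current directions in Duffin's work~\cite{Duffin}.

\subsection{Contributions}
We work in the DC model with positive susceptances. For a set $\cS$ of meters, let $\kappa(\cS)$ be the codimension of the set of susceptance vectors at which $\cS$ is the support of an SDIA. Our main result, Theorem~\ref{thm:main}, is
\[
\kappa(\cS)=\min_{\lambda}\,\delta(\cS,\lambda).
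\]
Here $\lambda$ ranges over the ordered partitions of the buses that obey a local rule, and the defect $\delta$ is obtained from bipartite matchings. The main difficulty is that neighboring injection meters share a susceptance, so their equations cannot be varied separately. Theorem~\ref{thm:rank} overcomes this by an invariant subspace argument and an energy identity.

We then determine all possible trade-offs between the security index and the codimension (Theorem~\ref{thm:index}). We also find the networks on which line parameters never matter (Theorem~\ref{thm:cactus}) and evaluate the formula in linear time for bounded treewidth (Proposition~\ref{prop:tw}). No efficient algorithm is claimed for general networks.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:layer} develops the graph-theoretic tools, Section~\ref{sec:sdia} applies them to SDIAs, and Section~\ref{sec:end} concludes. Table~\ref{tab} collects the notation.

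\begin{table}[t]
\caption{Principal symbols.}\label{tab}
\centering
\begin{tabular}{|c|l|}\hline
$\cG$, $\cM$ & network ($N$ buses, $L$ lines) and its meters\\\hline
$b$, $H(b)$ & susceptances and measurement matrix\\\hline
$\cB(\cS)$, $\kappa(\cS)$ & exposure set of $\cS$ and its codimension\\\hline
$\lambda$, $p$ & layering and its number of layers\\\hline
$J$ & buses of the active meters outside $\cS$\\\hline
$E_v$ & layers met by bus $v$ and its neighbors\\\hline
$\rho$, $\delta$ & largest size of a sparse subset, and defect\\\hline
\end{tabular}
\end{table}

\section{State Estimation and Observability}\label{sec:model}
\subsection{Measurement Model}
Let $\cG(\mathcal N,\mathcal L)$ be a connected simple graph with $N\ge2$ buses and $L$ lines, and let $b\in\R_{>0}^L$ be its susceptances. The set $\cM$ consists of flow meters $F_{u,v}$ and injection meters $I_v$, with at most one meter per line and one per bus. At phase angles $x\in\R^N$ they read
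\[
F_{u,v}:\ b_{u,v}(x_u-x_v),\qquad I_v:\ \sum_{u\sim v}b_{u,v}(x_v-x_u).
\]
These linear forms are the rows of $H(b)$. We keep all $N$ columns, so the system is observable when $\rank H(b)=N-1$. An attack vector is stealthy when it has the form $H(b)x$~\cite{Liu}. Its \emph{support} is the set of meters at which it is nonzero.

\subsection{Dependence on the Line Parameters}
\begin{definition}
The \emph{exposure set} $\cB(\cS)$ of $\cS\subseteq\cM$ consists of all $b\in\R_{>0}^L$ for which $H(b)x$ has support exactly $\cS$ for some nonconstant $x$. We put $\kappa(\cS)=L-\dim\cB(\cS)$, and $\kappa(\cS)=\infty$ if $\cB(\cS)$ is empty.
\end{definition}

In particular, $\cB(\emptyset)$ is the set of susceptances at which the system is unobservable.

Exposure sets are semialgebraic, and we use the following standard facts~\cite{BCR}. A semialgebraic set has the dimension of its Zariski closure. The dimension of a finite union is the largest dimension of a member. The image of a nonempty open semialgebraic subset of a vector space, under a rational map defined on it, has dimension equal to the largest rank of the derivative.

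Call $b$ \emph{generic} if every minor of $H$ that is a nonzero polynomial is nonzero at $b$. Now, $b\in\cB(\cS)$ if and only if the rows in $\cM\setminus\cS$ have rank below $N-1$ and no row in $\cS$ lies in their span. This condition involves only ranks of sets of rows. Hence $\cB(\cS)$ contains all generic vectors if $\kappa(\cS)=0$, and none otherwise.

By~\cite{KCD}, a set of meters makes the system observable for generic $b$ if and only if the lines of some spanning tree can be assigned distinct meters of the set, each located on its line or at an end of it.

\section{Layerings of the Network}\label{sec:layer}
\subsection{Admissible Layerings and Their Defects}
A \emph{layering} is a surjection $\lambda:\mathcal N\to\{1,\dots,p\}$ with $p\ge2$. Its fibers are the \emph{layers}, ordered from lowest to highest. Each nonconstant $x$ induces a layering, obtained by sorting its distinct values.

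A line is \emph{flat} if its ends lie in one layer, and \emph{steep} otherwise. A flow meter is \emph{active} if its line is steep. An injection meter is active if some line at its bus is steep. A bus is \emph{straddled} if it has both a higher and a lower neighbor.

\begin{definition}
A layering is \emph{admissible} for $\cS$ if every meter in $\cS$ is active and every active meter outside $\cS$ is an injection meter at a straddled bus. The set of buses of the active meters outside $\cS$ is denoted by $J$.
\end{definition}

Let $E_v=\{\lambda(v)\}\cup\{\lambda(u):u\sim v\}$ and $E(K)=\bigcup_{v\in K}E_v$. A straddled bus has $|E_v|\ge3$.

\begin{definition}\label{def:defect}
A set $K$ of straddled buses is \emph{sparse} if $|E(K')|\ge|K'|+2$ for every nonempty $K'\subseteq K$. Let $\rho(T)$ be the largest size of a sparse subset of $T$. The \emph{defect} of an admissible layering is
\[
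\delta(\cS,\lambda)=|J|-\rho(J).
\]
\end{definition}

Consider the bipartite graph that joins each $v\in J$ to the layers in $E_v$. By Hall's theorem, $K$ is sparse if and only if it can be matched into the remaining layers whenever two layers are deleted. The sparse sets form a matroid~\cite[Ch.~11]{Oxley}. Thus, the defect of a given layering can be found greedily with polynomially many matchings.

A layering is \emph{connected} if each layer induces a connected subgraph. Splitting each layer into its components, listed consecutively, preserves the steep lines and their directions and cannot decrease any $|E(K)|$. Hence the least defect of an admissible layering is attained by a connected one.

\subsection{Example and Case Analysis}\label{sec:example}
Consider the IEEE 14-bus network with the bus labels and the 17 meters of~\cite{SSB}. The lines with flow meters are
\[
(1,2),\ (4,7),\ (4,9),\ (7,8),\ (9,14),\ (12,13).
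\]
The other lines are $(1,5)$, $(2,3)$, $(2,4)$, $(2,5)$, $(3,4)$, $(4,5)$, $(5,6)$, $(6,10)$, $(6,12)$, $(6,13)$, $(7,9)$, $(9,11)$, $(10,11)$, and $(13,14)$. Every bus except $8$, $10$, and $14$ has an injection meter. Let
\[
\cS=\{F_{4,7},\,F_{9,14},\,I_2,\,I_7\}.
\]
Assign the injections at $1,3,4,5,6,9,11,12,13$ to the lines leading to $5,2,3,6,10,7,10,6,14$, respectively. With the four remaining flow meters, this gives a spanning tree. Hence $\kappa(\cS)>0$, and the spanning tree test declares it safe to protect only $\cM\setminus\cS$.

Now take the layers, from lowest to highest,
\begin{gather*}
\{10\},\quad\{11\},\quad\{6,12,13,14\},\quad\{1,2,5\},\\
\{3\},\quad\{4,9\},\quad\{7,8\}.
\end{gather*}
This layering is admissible for $\cS$, with $J=\{3,4,5,6,9,11\}$. As $p=7$, we have $\rho(J)\le5$. Each of $E_3,E_4,E_5,E_6,E_{11}$ contains a layer absent from its predecessors, so these five buses form a sparse set. The defect is $1$, and Theorem~\ref{thm:main} will give $\kappa(\cS)=1$.

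For an explicit point of $\cB(\cS)$, replace the benchmark line data by
\begin{gather*}
b_{2,4}=b_{4,5}=b_{6,10}=\tfrac12,\quad b_{9,14}=\tfrac13,\quad b_{9,11}=\tfrac14,\\
b_{7,9}=2,\quad b_{4,7}=3,
\end{gather*}
with all other susceptances equal to $1$. For $x_v=\lambda(v)$, substitution shows that $H(b)x$ has support $\cS$.

\subsection{Realizing a Layering}
Let $\cB(\cS,\lambda)$ be the set of $b$ for which $H(b)x$ has support $\cS$ for some $x$ that induces $\lambda$. For the rest of this section, $\lambda$ is admissible for $\cS$.

For a function $g$ on the buses and a steep line $l$, let $(dg)_l$ be the value of $g$ at the higher end minus its value at the lower end. We regard $y\in\R^p$ as the function $y\circ\lambda$, and $w\in\R^J$ as a function that vanishes outside $J$. Sums over $l$ run over steep lines, and a dot denotes the entrywise product on these lines.

The \emph{layer matrix} $R(b)\in\R^{J\times p}$ maps $y$ to the readings of the meters $I_v$, $v\in J$, at the angles $y\circ\lambda$. It is linear in $b$, its row $v$ is supported on $E_v$, and
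\begin{equation}\label{eq:form}
w^TR(b)\,y=\sum_l b_l\,(dw)_l\,(dy)_l.
\end{equation}
The flows on the steep lines that are conserved on $J$ form the space
\[
\Phi=\{f:(d^Tf)_v=0\text{ for all }v\in J\},
\]
whose orthogonal complement is $d(\R^J)$. Let $\Phi^\circ$ be the open subset of $\Phi$ on which all entries of $f$ are positive and $(d^Tf)_v\ne0$ for every $I_v\in\cS$.

Let $\Omega$ consist of the triples $(f,\xi,\beta)$ in which $f\in\Phi^\circ$, $\xi\in\R^p$ is strictly increasing, and $\beta$ is a positive vector indexed by the flat lines. Define $\pi:\Omega\to\R_{>0}^L$ by $b_l=f_l/(d\xi)_l$ on steep lines and $b_l=\beta_l$ on flat lines. The next lemma adapts the construction in~\cite{AK}.

\begin{lemma}\label{lem:flow}
The map $d$ is injective on $\R^J$, the set $\Omega$ is nonempty, and $\cB(\cS,\lambda)=\pi(\Omega)$.
\end{lemma}
\begin{IEEEproof}
Every bus in $J$ is straddled. Thus every steep line extends to a strictly ascending path whose interior buses are in $J$ and whose two ends are not. If $w\in\R^J$ and $dw=0$, then $w$ vanishes on all these paths, so $w=0$.

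The unit flow along each such path belongs to $\Phi$, and the sum of these flows is positive on every steep line. If $I_v\in\cS$, then $v\notin J$ and some line at $v$ is steep. So $v$ is an end of one of the paths, and $(d^Tf)_v$ is not identically zero on $\Phi$. Hence $\Phi^\circ$ is a nonempty open cone with finitely many hyperplanes removed, and is nonempty.

Finally, let $x=\xi\circ\lambda$ with $\xi$ strictly increasing, and put $f=b\cdot d\xi$. A flow meter reads $\pm f_l$ on a steep line and zero on a flat line, while $I_v$ reads $(d^Tf)_v$. By admissibility, the support of $H(b)x$ is $\cS$ exactly when $f\in\Phi^\circ$.
\end{IEEEproof}

\subsection{Rank of the Layer Matrix}
We need two preliminary lemmas. The first is standard.

\begin{lemma}\label{lem:first}
Let $A(t)$ be a smooth matrix function of constant rank near $t=0$. If $w^TA(0)=0$ and $A(0)y=0$, then $w^TA'(0)y=0$.
\end{lemma}
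\begin{IEEEproof}
As the rank is constant, the orthogonal projection $y(t)$ of $y$ onto $\ker A(t)$ is smooth. Differentiate $A(t)y(t)=0$ at zero and multiply by $w^T$.
\end{IEEEproof}

Given $\xi\in\R^p$, call $y\in\R^p$ \emph{affine on} $X\subseteq\{1,\dots,p\}$ if there are $a$ and $s$ with $y_j=a+s\xi_j$ for all $j\in X$. The second lemma is essentially due to Whiteley~\cite{Whiteley}. We prove the form that we use.

\begin{lemma}\label{lem:affine}
Let $\xi_1,\dots,\xi_p$ be algebraically independent over $\mathbb Q$, and let $T\subseteq J$. The space $Y$ of vectors that are affine on each $E_v$, $v\in T$, satisfies $p-\dim Y\ge\rho(T)$.
\end{lemma}
\begin{IEEEproof}
Let $X_1,\dots,X_t$ be the maximal sets of size at least three on which every $y\in Y$ is affine. Each $E_v$, $v\in T$, lies in one of them. So $Y$ is isomorphic to the solution space of
\begin{equation}\label{eq:lift}
y_j-a_i-s_i\xi_j=0\qquad(1\le i\le t,\ j\in X_i),
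\end{equation}
in the $p+2t$ unknowns $(y,a,s)$. If distinct $X_i$ and $X_h$ meet, then $s_i-s_h$ does not vanish on all solutions, since otherwise every $y\in Y$ would be affine on $X_i\cup X_h$. We can therefore fix a solution with $s_i\ne s_h$ for all such pairs.

Let $(\omega_{ij})$ be a linear dependence among the equations~\eqref{eq:lift}. This means that
\[
\sum_i\omega_{ij}=0,\qquad\sum_j\omega_{ij}=0,\qquad\sum_j\omega_{ij}\xi_j=0
\]
for all $j$ in the first case and all $i$ in the other two. The minors of~\eqref{eq:lift} are integer polynomials in $\xi$. With the sets $X_i$ held fixed, its rank is thus constant near $\xi$. Lemma~\ref{lem:first}, applied to a variation of $\xi_j$, gives $\sum_i s_i\omega_{ij}=0$.

Hence $(s_i\omega_{ij})$ is again a dependence. By iteration, $\sum_i s_i^m\omega_{ij}=0$ for all $m\ge0$ and all $j$. The slopes of the sets containing $j$ are distinct, so the Vandermonde determinant gives $\omega=0$.

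The equations are therefore independent, and $p-\dim Y=\sum_i(|X_i|-2)$. A sparse subset of $T$ has at most $|X_i|-2$ members with $E_v\subseteq X_i$, which proves the bound.
\end{IEEEproof}

The rows of $R(b)$ cannot be varied one at a time within $\cB(\cS,\lambda)$, because a change of flow at one bus must propagate through $J$. The next theorem shows that this coupling costs no rank.

\begin{theorem}\label{thm:rank}
If $\lambda$ is admissible for $\cS$, then the largest rank of $R(b)$ over $b\in\cB(\cS,\lambda)$ is $\rho(J)$.
\end{theorem}
\begin{IEEEproof}
If $b=\pi(f,\xi,\beta)$, then $R(b)\mathbf1=R(b)\xi=0$. The rows in a nonempty set $K\subseteq J$ are supported on $E(K)$, where $\mathbf1$ and $\xi$ are linearly independent. Their rank is thus at most $|E(K)|-2$. It follows that independent rows form a sparse set, and $\rank R(b)\le\rho(J)$.

For the converse, the minors of $R\circ\pi$ are rational functions on $\Omega$. Choose a point of $\Omega$ at which all those that are not identically zero are nonzero, and at which the entries of $\xi$ are algebraically independent. Almost every point qualifies. Near this point, every submatrix of $R\circ\pi$ has constant rank.

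Write $R=R(b)$ at this point and let $\Lambda=\{w:w^TR=0\}$. Let $J_0$ be the union of the supports of the vectors in $\Lambda$, and let $R_0$ consist of the rows in $J_0$. Since $R$ and $R_0$ have the same row dependences,
\begin{equation}\label{eq:split}
\rank R=|J\setminus J_0|+\rank R_0.
\end{equation}
Fix $y\in\ker R_0$ and define the slopes $\sigma_l=(dy)_l/(d\xi)_l$. We show that $y$ is affine on $E_v$ for every $v\in J_0$.

\emph{Step 1: The space $d\Lambda$ is invariant under multiplication by $\sigma$.} Let $w\in\Lambda$, and hold $w$ and $y$ fixed. By~\eqref{eq:form} and Lemma~\ref{lem:first} applied to $R_0$, the function
\[
(f,\xi)\longmapsto\sum_l f_l\,\frac{(dw)_l\,(dy)_l}{(d\xi)_l}
\]
has zero derivative at the chosen point. Varying $f$ in a direction $\varphi\in\Phi$ gives $\sum_l\varphi_l\sigma_l(dw)_l=0$. Hence $\sigma\cdot dw\in\Phi^\perp$, that is, $\sigma\cdot dw=dw'$ for some $w'\in\R^J$. Varying $\xi$ in a direction $\eta\in\R^p$ gives
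\[
0=\sum_l b_l\,\sigma_l\,(dw)_l\,(d\eta)_l=(w')^TR\,\eta.
\]
As $\eta$ is arbitrary, $w'\in\Lambda$.

\emph{Step 2: All steep lines at a bus $v\in J_0$ have the same slope.} An invariant subspace of a diagonal matrix is spanned by eigenvectors, and $d$ is injective on $\Lambda$. So $\Lambda$ is spanned by vectors $w$ for which $\sigma$ is constant on the support of $dw$. Choose such a vector with $w_v\ne0$, and let $s$ be that constant. Put
\[
\tilde y=y-s\xi\in\ker R_0,\qquad C=\{u:w_u=w_v\}\subseteq J_0.
\]
A steep line with exactly one end in $C$ has $(dw)_l\ne0$. It therefore has $\sigma_l=s$ and $(d\tilde y)_l=0$. Summation by parts now gives
\[
0=\sum_{u\in C}\tilde y_{\lambda(u)}\,(R\tilde y)_u=\sum_{l\subseteq C}b_l\,(d\tilde y)_l^2.
\]
Since $b>0$, $d\tilde y$ also vanishes on the steep lines inside $C$. In particular, it vanishes on all steep lines at $v$. Thus $\tilde y$ is constant on $E_v$, and $y$ is affine on $E_v$.

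\emph{Step 3: Counting.} We have shown that $\ker R_0$ lies in the space $Y$ of Lemma~\ref{lem:affine} for $T=J_0$. Hence $\rank R_0\ge\rho(J_0)$. By~\eqref{eq:split},
\[
\rank R\ge|J\setminus J_0|+\rho(J_0)\ge\rho(J),
\]
where the last step holds because subsets of sparse sets are sparse.
\end{IEEEproof}

\section{Stealthy Data Injection Attacks}\label{sec:sdia}
\subsection{Graph-Theoretic Characterization}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider the DC model of Section~\ref{sec:model}, with any meter placement, and let $\cS\subseteq\cM$. For a layering $\lambda$, the set $\cB(\cS,\lambda)$ is nonempty if and only if $\lambda$ is admissible for $\cS$. In that case its dimension is $L-\delta(\cS,\lambda)$. Consequently,
\begin{equation}\label{eq:main}
\kappa(\cS)=\min\{\delta(\cS,\lambda):\lambda\text{ admissible for }\cS\},
\end{equation}
where the minimum of the empty set is $\infty$.
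\end{theorem}
\begin{IEEEproof}
Suppose that $x$ induces $\lambda$ and that $H(b)x$ has support $\cS$. An inactive meter reads zero, and an active flow meter does not. At a bus that is not straddled, an active injection meter reads a nonempty sum of nonzero terms of one sign. Hence $\lambda$ is admissible. The converse follows from Lemma~\ref{lem:flow}.

Let $\lambda$ be admissible. We compute the rank of the derivative of $\pi$ at a point $(f,\xi,\beta)$ with image $b$. Differentiating $f=b\cdot d\xi$ shows that $\dot b\in\R^L$ is in the image of the derivative exactly when
\[
\dot b\cdot d\xi+b\cdot d\eta\in\Phi\quad\text{for some }\eta\in\R^p.
\]
This says that $R(\dot b)\xi$ lies in the column space of $R(b)$.

The linear map $\dot b\mapsto R(\dot b)\xi$ is onto $\R^J$. Indeed, by~\eqref{eq:form}, a vector $w$ orthogonal to its image satisfies $dw\cdot d\xi=0$. Then $dw=0$, and $w=0$ by Lemma~\ref{lem:flow}. The image of the derivative therefore has codimension $|J|-\rank R(b)$.

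By Theorem~\ref{thm:rank}, the least value of this codimension on $\Omega$ is $|J|-\rho(J)$. So $\cB(\cS,\lambda)=\pi(\Omega)$ has dimension $L-\delta(\cS,\lambda)$. Finally, $\cB(\cS)$ is the finite union of the sets $\cB(\cS,\lambda)$, which gives~\eqref{eq:main}.
\end{IEEEproof}

Thus $\cS$ is an attack support for generic susceptances if and only if it has an admissible layering in which $J$ is sparse. This criterion needs no choice of spanning tree or of critical sets. Taking $\cS=\emptyset$ gives the exact dimension of the set on which a placement is unobservable. Applied to a set of protected meters, this is the set on which the protection fails to pin down the state.

The number $\kappa(\cS)$ has two operational meanings.

\begin{corollary}
Suppose that $\kappa=\kappa(\cS)$ is finite.
\begin{enumerate}
\item $\kappa$ is the least size of a set $D$ of lines such that every $b$ in some nonempty open set can be moved into $\cB(\cS)$ by changing only the susceptances in $D$.
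\item If $b$ is uniform on $(0,1)^L$, then the probability that $b$ is within distance $\varepsilon$ of $\cB(\cS)$ is $\Theta(\varepsilon^\kappa)$ as $\varepsilon\to0$. The constants depend on the system and on $\cS$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
1) The condition says that the projection of $\cB(\cS)$ that forgets $D$ has an interior point. This forces $L-|D|\le L-\kappa$. Conversely, for a layering of least defect, the derivative of $\pi$ has rank $L-\kappa$ at some point. Some $L-\kappa$ coordinates of $\pi$ form a submersion there, and we let $D$ be the other $\kappa$ lines.

2) Inside a fixed ball, the $\varepsilon$-neighborhood of a real algebraic set of codimension $\kappa$ has volume $O(\varepsilon^\kappa)$~\cite{Wongkew}. Applying this to the Zariski closure gives the upper bound. The set $\cB(\cS)$ is invariant under positive scaling, so it contains a smooth piece of codimension $\kappa$ inside $(0,1)^L$. A tube around this piece gives the lower bound.
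\end{IEEEproof}

The second statement shows why sets of measure zero matter. If $b'\in\cB(\cS)$ is within $\varepsilon$ of the true $b$, then an attack $H(b')x$ on $\cS$ differs from the stealthy vector $H(b)x$ by only $O(\varepsilon\|x\|)$.

\subsection{Analysis of Three SDIA Problems}
\emph{Problem 1:} How much sparser can an attack on a given meter become at special susceptances?

The security index of $k\in\cM$ is
\[
\alpha_k(b)=\min\{|\cS|:k\in\cS,\ b\in\cB(\cS)\}.
\]
For an integer $q\ge0$, put
\[
\alpha_k^q=\min\{|\cS|:k\in\cS,\ \kappa(\cS)\le q\}.
\]
By these definitions, $\alpha_k^0$ is the generic index. The sequence eventually equals the \emph{worst-case index} $\min_b\alpha_k(b)$. Moreover, the set $\{b:\alpha_k(b)\le n\}$ has codimension $\min\{q:\alpha_k^q\le n\}$.

For a layering $\lambda$, let $A_\lambda$ be the set of active meters. Let $T_\lambda$ be the set of straddled buses that carry an injection meter other than $k$.

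\begin{theorem}\label{thm:index}
For every meter $k$ and every $q\ge0$,
\begin{equation}\label{eq:index}
\alpha_k^q=\min_{\lambda:\,k\in A_\lambda}\Big(|A_\lambda|-\min\{|T_\lambda|,\ \rho(T_\lambda)+q\}\Big).
\end{equation}
A sequence $(n_q)_{q\ge0}$ of positive integers equals $(\alpha_k^q)_{q\ge0}$ for some meter of some system if and only if
\begin{equation}\label{eq:steps}
n_q-1\le n_{q+1}\le n_q\quad\text{for all }q.
\end{equation}
The system can be chosen to be observable for every $b>0$.
\end{theorem}
\begin{IEEEproof}
Let $k\in A_\lambda$. The sets $\cS\ni k$ for which $\lambda$ is admissible are obtained by removing from $A_\lambda$ the meters at a set $J\subseteq T_\lambda$. If $|J|-\rho(J)\le q$, then $|J|\le\min\{|T_\lambda|,\rho(T_\lambda)+q\}$. Equality is reached by adding up to $q$ buses to a largest sparse subset of $T_\lambda$. Theorem~\ref{thm:main} now gives~\eqref{eq:index}, which implies~\eqref{eq:steps}.

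Conversely, assume~\eqref{eq:steps}, and let $r$ be the first index from which the sequence is constant. Take buses $t_0,\dots,t_{r+1}$ and a line $(t_0,t_{r+1})$ with flow meter $k$. For $0\le j\le r$, add a \emph{stage} consisting of:
\begin{itemize}
\item $n_j-1$ paths of length two from $t_j$ to $t_{j+1}$, through new buses, with flow meters on all their lines;
\item a clique on $n_0+j+1$ new buses, with flow meters on all its lines;
\item injection meters at $j+1$ buses of this clique, each joined to both $t_j$ and $t_{j+1}$ by unmetered lines.
\end{itemize}
Since $n_j\ge2$ for $j<r$, zero readings force all the $t_j$ to have one angle. They then force this angle on the paths and cliques. So the system is observable for every $b$.

For the upper bound, let $j=\min\{q,r\}$ and use three layers. The middle layer is the clique of stage $j$. The lowest layer consists of $t_0,\dots,t_j$ and all earlier stages, and the highest contains the remaining buses. The active meters are $k$, another $n_j-1$ flow meters, and $j+1$ injection meters at straddled buses. Leaving out these injection meters gives defect $j\le q$. Hence $\alpha_k^q\le n_j=n_q$.

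For the lower bound, let $\lambda$ be admissible for $\cS\ni k$ with defect at most $q$. If some clique meets two layers, then $\cS$ contains at least $n_0\ge n_q$ of its flow meters. Otherwise, choose $j$ with $\lambda(t_j)\ne\lambda(t_{j+1})$, which is possible because $k$ is active. Then $\cS$ contains $k$ and a meter of each path of stage $j$.

The $j+1$ injection meters of that stage are active, and their sets $E_v$ cover at most three layers. A sparse set contains at most one of their buses, so $J$ contains at most $q+1$ of them. Therefore
\[
|\cS|\ge n_j+\max\{0,j-q\}\ge n_q,
\]
where the last inequality follows from~\eqref{eq:steps}.
\end{IEEEproof}

In particular, $\alpha_k(b)\ge\alpha_k^0-q$ for all positive $b$ outside a set of codimension at least $q+1$, and this bound cannot be improved in general.

\medskip
\emph{Problem 2:} On which networks can the line parameters be ignored altogether?

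A \emph{cactus} is a connected graph in which each line lies on at most one cycle. Its blocks are bridges and cycles.

\begin{theorem}\label{thm:cactus}
The family of SDIA supports is independent of $b\in\R_{>0}^L$ for every meter placement on $\cG$ if and only if $\cG$ is a cactus.
\end{theorem}
\begin{IEEEproof}
Suppose that $\cG$ is not a cactus. Then two buses $u,v$ are joined by internally disjoint paths $Q_0,Q_1,Q_2$. As $\cG$ is simple, we may assume that $Q_1$ and $Q_2$ have interior buses. Extend $Q_0$, the interior of $Q_1$, and the interior of $Q_2$ to a partition of $\mathcal N$ into connected sets $V_0,V_1,V_2$.

Place flow meters on a spanning tree of each $V_i$, injection meters at $u$ and $v$, and a flow meter $k$ on the first line of $Q_1$. Let $\gamma_{u,i}$ and $\gamma_{v,i}$ be the total susceptances from $u$ and $v$ to $V_i$. An angle vector on which the tree meters vanish may be normalized to take values $0,x_1,x_2$ on $V_0,V_1,V_2$. The two injections vanish when
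\[
\gamma_{u,1}x_1+\gamma_{u,2}x_2=0=\gamma_{v,1}x_1+\gamma_{v,2}x_2.
\]
Thus $\{k\}$ is a support exactly when $\gamma_{u,1}\gamma_{v,2}=\gamma_{u,2}\gamma_{v,1}$. These four numbers are sums over disjoint nonempty sets of lines, so equality holds for some positive $b$ and fails for others.

Now let $\cG$ be a cactus. We first show that every connected admissible layering has defect zero. By Theorem~\ref{thm:rank}, it suffices to rule out a nonzero $w\in\R^J$ with $w^TR(b)=0$. Deleting a steep bridge, or two steep lines of one cycle, splits $\cG$ into two unions of layers. Taking $y$ in~\eqref{eq:form} to be the indicator of one side gives two facts:
\begin{enumerate}
\item[(a)] $w$ does not change across a steep bridge;
\item[(b)] going around a cycle, the increments of $w$ across its steep lines are all zero, all positive, or all negative.
\end{enumerate}

Root $\cG$ at a bus of the highest layer, where $w=0$. The \emph{base} of a block is its bus nearest to the root. Among the blocks in which $w$ is nonzero at some bus other than the base, choose a block $C$ whose base $r$ is farthest from the root.

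Let $u\ne r$ be any bus of $C$ with $w_u\ne0$. In every other block at $u$, $w$ vanishes except at $u$. Such a block has no steep line at $u$. For a bridge, this follows from (a). A cycle with one steep line has a second, and (b) would force that line to be at $u$ as well. The two increments would then have opposite signs, contrary to (b). Since $u\in J$ is straddled, $C$ is a cycle and $\lambda$ is strictly monotone through $u$ along $C$.

Suppose the increments in (b) are zero on $C$. Then the nonzero value of $w$ propagates in both directions to $r$. So $\lambda$ is strictly monotone all the way from $r$ back to $r$, which is impossible.

Otherwise, replace $w$ by $-w$ if needed so that $w_r\ge0$, and orient $C$ so that the increments are positive. A negative value of $w$ would propagate backward to $r$, so $w\ge0$ on $C$. A positive value propagates forward to $r$. Hence the buses other than $r$ with $w>0$ form a nonempty segment just before $r$. Every steep line enters a bus with $w>0$. The steep lines of $C$ are thus consecutive, and $\lambda$ is strictly monotone along them. This is again impossible, since the increments of $\lambda$ around $C$ sum to zero.

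By Theorem~\ref{thm:main}, $\kappa$ therefore takes only the values $0$ and $\infty$. Apply this to the placement with all possible meters, and compare any $b$ with a generic $b^*$. Both row matroids have rank $N-1$, and their flats are the complements of the supports of stealthy vectors. So every flat for $b$ is a flat for $b^*$.

Each flat for $b$ lies in a chain of $N$ such flats. This chain is maximal in both matroids, so the flat has the same rank in both. For any set $X$ of rows, with closure $\overline X$ at $b$, we obtain
\[
\rank_{b^*}X\le\rank_{b^*}\overline X=\rank_bX\le\rank_{b^*}X.
\]
All these ranks are thus independent of $b$, and they determine the supports in every placement.
\end{IEEEproof}

\medskip
\emph{Problem 3:} When can the formulas be evaluated efficiently?

We use the following theorem~\cite{ALS,Bodlaender}. Fix a formula of monadic second-order logic (MSO), with quantifiers over sets of vertices and of edges. On labeled graphs of bounded treewidth, the least size of a set satisfying the formula can be computed in linear time.

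\begin{prop}\label{prop:tw}
On networks of bounded treewidth, the following can each be computed in time $O(N)$: the number $\kappa(\cS)$, the index $\alpha_k^q$ for fixed $q$, and the worst-case index $\min_b\alpha_k(b)$.
\end{prop}
\begin{IEEEproof}
Subdivide each line into two halves, which keeps the treewidth bounded, and label the vertices that represent buses and meters. It suffices to consider connected layerings. Encode one by marking the upper half of every steep line. Two buses share a layer when a path of unmarked lines joins them, and this is an MSO property.

Consider any nonempty marking with at most one half per line. It comes from a connected layering exactly when contracting the unmarked lines leaves a digraph with no directed cycle or loop. Equivalently, there is no nonempty union of layers in which every layer has a marked line ascending into that union. This is also an MSO property. Admissibility and the set $J$ are defined locally from the marking.

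A set $K\subseteq J$ is sparse when, for any two buses, each $v\in K$ can select itself or a neighbor so that the selected layers are distinct and avoid those two buses. A selection is encoded by choosing at most one half-line at each $v\in K$, where no choice means $v$ itself. Hence sparsity is an MSO property.

By Theorem~\ref{thm:main}, $\kappa(\cS)$ is the least size of $J\setminus K$ over admissible markings and sparse sets $K\subseteq J$. For $\alpha_k^q$, minimize $|\cS|$ instead, subject to $k\in\cS$ and $|J\setminus K|\le q$. For the worst-case index, omit the last condition.
\end{IEEEproof}

The constant in this running time depends on the treewidth and on $q$, and we have not tried to make it practical.

\section{Conclusion and Future Outlook}\label{sec:end}
For the DC model with positive susceptances, we have shown that the network diagram determines the dimension of the parameter set on which any given set of meters carries an SDIA. The codimension is the least defect of an admissible layering, and the generic theory corresponds to defect zero. From this formula we obtained all possible trade-offs between sparsity and codimension, identified cacti as the networks on which line parameters never affect attack supports, and derived linear-time algorithms for bounded treewidth.

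Two extensions would be useful in practice. One is to confine each susceptance to a known interval. The other is to prescribe which lines an adversary can retune, as when only some lines carry series compensation devices. In both cases the parametrization of Lemma~\ref{lem:flow} remains available, but the defect alone no longer decides whether an attack exists.

\end{document}
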